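# An Exact Stationarity Criterion for Multiplicative Operator Models for Count Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count multiplicative error models (CMEMs) with a linear conditional mean are known to have a stationary and ergodic solution if their coefficients sum to less than one. This sufficient condition is replaced by a necessary and sufficient one, for every model order and every non-degenerate innovation distribution. Freezing the multiplicative operator at a given level produces an ordinary multiplicative error model, which has a signed tail index. The CMEM has a stationary solution exactly if a series formed from these indices converges. The criterion applies to all monotone operators of summable variation, among them the binomial multiplicative operator and all compound-Poisson compounding operators with a fixed jump distribution of finite mean. For the operators in common use, it reduces to the negativity of a Lyapunov exponent. In general, however, stationary solutions can also exist at exponent zero, and their tails are determined up to constant factors.

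**Key words:** Count time series; INGARCH models; Lyapunov exponent; multiplicative operator; strict stationarity.

## 1 Introduction

A *multiplicative error model* (MEM) in the sense of Engle (2002) represents a non-negative observation as a product $\mu_t\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with mean one. Under the linear specification
$$\mu_t=a_0+\sum_{i=1}^p a_i\,\mu_{t-i}\varepsilon_{t-i}+\sum_{j=1}^q b_j\,\mu_{t-j},\tag{1.1}$$
the stationarity problem is completely solved. By Nelson (1990) and Bougerol and Picard (1992), a strictly stationary solution exists if and only if the top Lyapunov exponent of the recursion is negative.

Weiß and Zhu (2022) transferred this construction to counts. They call a random operator $\odot$ *multiplicative* if, for $m>0$ and $l\in\mathbb N_0$, the count variable $m\odot l$ has mean $ml$. Their count MEM with an integer-valued GARCH structure (INGARCH-CMEM) is
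$$X_t=M_t\odot\epsilon_t,\qquad M_t=a_0+\sum_{i=1}^p a_iX_{t-i}+\sum_{j=1}^q b_jM_{t-j}.\tag{1.2}$$
Here, $a_0>0$, $a_i,b_j\ge0$, and the $\epsilon_t$ are i.i.d. copies of a count variable $\epsilon$ with mean one. Their Theorems 3.1.6 and 3.2.1 provide a stationary and ergodic solution under the condition
$$\sum_i a_i+\sum_j b_j<1,\tag{1.3}$$
for compound-Poisson (CP) counting series and for the binomial multiplicative operator, respectively.

Several related results are available. Aknouche and Francq (2021) show that (1.3) suffices whenever the conditional distribution increases stochastically with its mean. Doukhan et al. (2020) treat first-order models under a drift condition that allows for fractional moments and thus reaches beyond (1.3). Aknouche et al. (2023) obtain stationary solutions with infinite mean for autoregressions with integer-valued random coefficients. All these are sufficient conditions.

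For branching processes with immigration, Kaplan (1973) gives an exact criterion in a constant environment. In a random environment, Key (1987) treats negative Lyapunov exponents, while Irons and Jordan (2026) show, under integrability assumptions, that a single-type process with exponent zero has no stationary distribution.

The aim of this article is to decide exactly when (1.2) has a stationary solution. If the operator is frozen at level $m$, then (1.2) becomes the MEM (1.1) with innovation
$$\eta_m=(m\odot\epsilon)/m.$$
Let $\kappa(\eta_m)$ be the signed tail index of this MEM, defined in (3.3) below. For non-degenerate $\epsilon$ and a large class of operators, we prove that a stationary solution exists **if and only if**
$$\sum_{n=1}^\infty\pi_n<\infty,\qquad\text{where}\quad \pi_n=\exp\Big(-\sum_{k=1}^n\kappa(\eta_{e^k})\Big).\tag{1.4}$$
No branching structure and no moment beyond the mean are required. In contrast to the real-valued case, the answer is not determined by a Lyapunov exponent alone, even if all conditional moments are finite.

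Section 2 introduces the class of operators. Section 3 proves the criterion (Theorem 3.3.2), together with uniqueness, mixing, and tail estimates. Section 4 evaluates it for specific operators, and Section 5 concludes.

## 2 Regular Multiplicative Operators

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The distribution of $m\odot l$ is assumed to be measurable in $m$. We call $\epsilon$ *non-degenerate* if $P(\epsilon=1)<1$. In this case, $E[\epsilon]=1$ forces $P(\epsilon=0)>0$. Note also that $m\odot0=0$.

The operator is called *monotone* if $m\odot\epsilon$ is stochastically non-decreasing in $m$. To measure how $\eta_m$ changes with $m$, let a *test function* be any $f\in C[0,\infty)\cap C^2(0,\infty)$ with
$$|f(u)|,\quad u|f'(u)|,\quad u^2|f''(u)|\ \le\ (1+u)^{1/2}.$$
For non-negative variables with mean at most one, put $\rho(\eta,\tilde\eta)=\sup_f|Ef(\eta)-Ef(\tilde\eta)|$. This is a bounded metric on their distributions. The operator is called *regular* (for the given $\epsilon$) if
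$$\sum_{k\ge0}\rho_k<\infty,\qquad \rho_k=\sup\big\{\rho(\eta_m,\eta_{\tilde m}):\ e^k\le m,\tilde m\le e^{k+1}\big\}.\tag{2.1}$$
Then $(\eta_m)$ is tight and $\rho$-Cauchy as $m\to\infty$, so it has a weak limit $\eta_\infty$. This limit satisfies $E[\eta_\infty]\le1$ and $P(\eta_\infty=0)\ge P(\epsilon=0)$. By uniform integrability, $Ef(\eta_m)\to Ef(\eta_\infty)$ for each test function, and hence $\rho(\eta_m,\eta_\infty)\to0$.

**Example 2.1.** Weiß and Zhu (2022) discuss the following operators, all of which are monotone.

(i) The *binomial multiplicative operator* is $m\odot l=\lfloor m\rfloor l+\mathrm{Bin}(l,m-\lfloor m\rfloor)$. The *zero-inflated Poisson (ZIP) operator* with parameter $\beta>0$ generates a $\mathrm{Poi}(ml+\beta)$ variable with probability $ml/(ml+\beta)$, and zero otherwise. Both satisfy $\mathrm{Var}[m\odot l]=\nu(m)\,l$ with $\nu(m)=O(m)$.

(ii) For the *negative-binomial (NB) counting series*, $m\odot l$ is a sum of $l$ independent geometric variables with mean $m$. Thus, $m\odot\epsilon$ is conditionally $\mathrm{Poi}(m\Gamma_\epsilon)$, where $\Gamma_\epsilon$ is a sum of $\epsilon$ independent standard exponential variables.

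(iii) For a *CP counting series* (see Gonçalves et al., 2015), let $\xi$ be $\mathbb N$-valued with finite mean. Then $m\odot l$ is the sum of a $\mathrm{Poi}(ml/E[\xi])$ number of independent copies of $\xi$. The choice $\xi\equiv1$ gives the Poisson counting series. We write
$$r_k=E[\xi;\ \xi\le e^k]\,/\,E[\xi].$$

**Proposition 2.2.** *All operators in Example 2.1 are regular. More precisely:*

*(a) If $\mathrm{Var}[m\odot l]=\nu(m)\,l$, then $\rho(\eta_m,\epsilon)\le C\nu(m)/m^2$.*

*(b) For the NB counting series, $\rho(\eta_m,\Gamma_\epsilon)\le Cm^{-1/2}$.*

*(c) For every CP counting series, $\eta_\infty=\epsilon$ and $\sum_k\sup_{e^k\le m\le e^{k+1}}\rho(\eta_m,r_k\epsilon)<\infty$.*

**Proof:** For a test function $f$, $u_0>0$, and $u\ge0$, we have
$$|f(u)-f(u_0)-f'(u_0)(u-u_0)|\le C(1+u_0)^{1/2}(u/u_0-1)^2.$$
For $u\ge u_0/2$, this is Taylor's formula. For $u<u_0/2$, each of the three terms is at most $(1+u_0)^{1/2}$ in absolute value. Together with Jensen's inequality, this shows that $E[\eta\mid\tilde\eta]=\tilde\eta$ implies
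$$\rho(\eta,\tilde\eta)\le C\,E\Big[(1+\tilde\eta)^{1/2}\min\big\{1,\ \mathrm{Var}[\eta\mid\tilde\eta]/\tilde\eta^2\big\};\ \tilde\eta>0\Big].\tag{2.2}$$
Part (a) follows at once. For (b), the minimum is at most $(m\Gamma_\epsilon)^{-1/2}$, and $E[\Gamma_\epsilon^{-1/2};\epsilon\ge1]<\infty$.

For (c), let $e^k\le m\le e^{k+1}$ with $r_k\ge1/2$. Let $\eta^*$ be the part of $\eta_m$ that is due to jumps $\xi\le e^k$. Given $\epsilon$, it has mean $r_k\epsilon$ and variance $\epsilon\,E[\xi^2;\xi\le e^k]/(mE[\xi])$, so (2.2) applies. Furthermore, $|f(u+v)-f(u)|\le Cv^{1/2}$ for $u\ge0$ and $v\ge1/e$. Adding the remaining jumps to $\eta^*$ one at a time, we obtain
$$\rho(\eta_m,r_k\epsilon)\le Ce^{-k}E[\xi^2;\xi\le e^k]+Ce^{k/2}E[\xi^{1/2};\xi>e^k].$$
The sum of the right-hand side over $k$ is at most $CE[\xi]$. Finally, the bound on $uf'(u)$ gives
$$\rho(r\epsilon,\tilde r\epsilon)\le C|r-\tilde r|\qquad\text{for } r,\tilde r\in[1/2,1].\tag{2.3}$$
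Since $r_k\uparrow1$, we get $\eta_\infty=\epsilon$. In all cases of Example 2.1, (2.1) now follows from the triangle inequality. #

## 3 Stationarity of INGARCH-CMEMs

A *solution* to (1.2) is a process $(X_t,M_t)_{t\in\mathbb Z}$ in $\mathbb N_0\times(0,\infty)$ that satisfies the recursion for $M_t$ and for which $X_t$, given the past, is distributed as $m\odot\epsilon$ at $m=M_t$. Stationarity always means strict stationarity. We assume that some $a_i$ with $i\ge1$ is positive.

Let $d$ be the largest lag with $a_d+b_d>0$, and collect the lag coefficients, padded with zeros, in $\mathbf a,\mathbf b\in\mathbb R^d$. Let $A(u)$ be the $d\times d$ matrix with first column $\mathbf b+u\mathbf a$, ones on the superdiagonal, and zeros elsewhere. We write $e_1$ for the first unit vector and $|\cdot|$ for the sum of the absolute entries of a vector or matrix. The vector $Z_t$ with entries
$$Z_{t,i}=a_0\mathbb 1(i=1)+\sum_{j=i}^d\big(a_jX_{t+i-1-j}+b_jM_{t+i-1-j}\big)$$
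is a Markov chain on $\{z\ge a_0e_1\}$, and
$$Z_{t+1}=a_0e_1+A(X_t/M_t)\,Z_t,\qquad M_t=Z_{t,1}\le|Z_t|\le M_t+\dots+M_{t+d-1}.\tag{3.1}$$
If $\sum_jb_j\ge1$, then $|Z_{t+1}|\ge|Z_t|+a_0$, which excludes stationarity. **From now on, we assume $\sum_jb_j<1$.** Then $A(0)$ has spectral radius below one.

For $\eta\ge0$ with $E[\eta]\le1$, let $\Pi_n=A(\eta^{(n)})\cdots A(\eta^{(1)})$, where the $\eta^{(j)}$ are i.i.d. copies of $\eta$. The top Lyapunov exponent (Furstenberg and Kesten, 1960) is
$$\gamma(\eta)=\lim_n n^{-1}E\log|\Pi_n|=\lim_n n^{-1}\log|\Pi_n|\quad\text{a.s.}\tag{3.2}$$
Since $E|\Pi_n|\le|A(1)^n|$, condition (1.3) implies $\gamma(\eta)<0$. If $\gamma(\eta)<0$, then $E\log|\Pi_n|<0$ for some $n$, and hence $E|\Pi_n|^s<1$ for this $n$ and all small $s>0$.

We shall use the notation
$$\mathcal E_s[\zeta]=s^{-1}\log E[e^{s\zeta}],\qquad \mathcal E_0[\zeta]=E[\zeta],\qquad \phi_s(t)=\int_0^te^{su}\,du.$$
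Thus, $\phi_s(\mathcal E_s[\zeta])=E\phi_s(\zeta)$, and $\mathcal E_s$ is non-decreasing in $s$. For $0<|s|\le1$, define
$$\Lambda(s,\eta)=\limsup_n n^{-1}\mathcal E_s\big[\log|\Pi_ne_1|\big],\qquad \kappa(\eta)=\sup\{s:\ 0<|s|\le1,\ \Lambda(s,\eta)<0\},\tag{3.3}$$
with $\sup\emptyset=-1$. We also put $\Lambda(0,\eta)=\gamma(\eta)$.

For $p=q=1$, we have $\Lambda(s,\eta)=s^{-1}\log E[(b_1+a_1\eta)^s]$. So $\kappa$ is the index of Kesten (1973), truncated to $[-1,1]$ and allowed to be negative if the MEM is explosive.

### 3.1 CMEMs Using a Monotone Operator

Let $(Z_t^0)_{t\ge0}$ denote the chain (3.1) started at $a_0e_1$. The following proposition combines the monotone construction of Loynes (1962) with a coupling in the spirit of Doukhan and Neumann (2019).

**Proposition 3.1.1.** *Let the operator be monotone. Then $Z_t^0$ is stochastically non-decreasing in $t$, and a stationary solution exists if and only if $(Z_t^0)$ is tight. In that case, there is an ergodic one. If, in addition, $\epsilon$ is non-degenerate, the stationary solution is unique in distribution and $(X_t)$ is $\beta$-mixing.*

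**Proof:** Let $Q(m,\cdot)$ be the quantile function of $m\odot\epsilon$, and generate the counts as $Q(M_t,U_t)$ with i.i.d. uniform $U_t$. Then (3.1) preserves the componentwise order.

Start the chain at $a_0e_1$ at time $-n$. The state and the count at time $t$ are non-decreasing in $n$, which proves the first claim. Under tightness, they have finite limits $Z_t$ and $X_t\le Q(M_t,U_t)$. By monotone convergence, both sides of this inequality have conditional mean $M_t$ given $(U_j)_{j<t}$, so they agree a.s. The limit is therefore a solution. Being a shift-equivariant function of $(U_t)$, it is stationary and ergodic.

Conversely, take any stationary solution, keep its values before time 0, and generate its future from independent uniforms that also drive $Z^0$. This leaves its distribution unchanged. Since $Z_t\ge Z_t^0$, tightness follows.

Now let $\epsilon$ be non-degenerate. In the above coupling, the conditional probability of $X_t\ne X_t^0$ is at most $M_t-M_t^0$. As long as the counts agree, $Z_t-Z_t^0$ is multiplied by $A(0)$ in each step. Hence, the conditional probability of any disagreement from time $t$ onwards is at most $C_1|Z_t-Z_t^0|$, where $C_1=\sum_{j\ge0}|A(0)^j|$.

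Given $K$, choose $k$ with $C_1K|A(0)^k|\le1/2$. With probability at least $P(\epsilon=0)^k$, the next $k$ counts of both chains vanish. So whenever $|Z_t|\le K$, the event that the counts eventually agree has conditional probability at least $P(\epsilon=0)^k/2$. Stationarity gives $\liminf|Z_t|<\infty$ a.s., and Lévy's zero-one law shows that this event has probability one.

Thus, $Z_t-Z^0_t\to0$, which proves uniqueness. Since $X^0$ is independent of $(X_j)_{j<0}$, the $\beta$-mixing coefficient at lag $n+1$ is at most $2P(X_t\ne X_t^0\text{ for some }t\ge n)$, which tends to zero. #

Negative Lyapunov exponents can be handled by the usual fractional-moment argument. Part (a) below includes $\epsilon\equiv1$, and it already yields a stationary and ergodic solution under (1.3).

**Proposition 3.1.2.** *Let the operator be monotone.*

*(a) If $\gamma(\epsilon)<0$, a stationary and ergodic solution exists.*

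*(b) If the operator is regular and $\gamma(\eta_\infty)<0$, such a solution exists and (1.4) holds.*

**Proof:** (a) Conditionally on all innovations, the mean of $Z_t^0$ follows (3.1) with $\epsilon_t$ in place of $X_t/M_t$. Form $\Pi_j$ from $\epsilon$. For small $s>0$, Jensen's inequality and submultiplicativity give $E|Z_t^0|^s\le a_0^s\sum_{j\ge0}E|\Pi_j|^s<\infty$. So $(Z_t^0)$ is tight.

(b) Form $\Pi_j$ from $\eta_\infty$, and choose $n$, $s\in(0,1/2]$, and $\lambda\in(0,1)$ with $E|\Pi_n|^s\le\lambda^n$. On non-negative vectors, the function
$$N(x)=\sum_{j=0}^{n-1}\lambda^{-j}E|\Pi_jx|^s$$
is monotone, subadditive, and comparable to $|x|^s$. It satisfies $EN(A(\eta_\infty)x)\le\lambda N(x)$.

Moreover, $|N(A(u)x)-N(A(\tilde u)x)|\le C|u-\tilde u|^s|x|^s$. By weak convergence and uniform integrability, there are $\lambda_1\in(\lambda,1)$ and $m_0$ with $EN(A(\eta_m)x)\le\lambda_1N(x)$ for all $x\ge0$ and $m\ge m_0$. Hence, $\kappa(\eta_m)\ge s$ for these $m$, and (1.4) holds.

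For a state $z$ with $z_1<m_0$, we have $EN(A(\eta_{z_1})z)\le N(A(0)z)+C\le\lambda N(z)+C$. Altogether, $EN(Z^0_{t+1})\le\lambda_1EN(Z_t^0)+C$, which gives tightness. #

**Remark 3.1.3.** Let $g$ be the greatest common divisor of the lags $i$ with $a_i+b_i>0$. If $g>1$, the model splits into $g$ interleaved copies of the reduced model with coefficients $a_{gi},b_{gi}$. Subsampling, and interleaving independent copies, transfer stationary solutions in both directions and preserve the marginal distribution.

Up to a permutation, $\Pi_{gn}$ is block-diagonal with $g$ independent copies of the reduced product $\tilde\Pi_n$, and $|\Pi_ne_1|$ is distributed as $|\tilde\Pi_{\lceil n/g\rceil}e_1|$. So $\gamma$ and $\Lambda$ equal their reduced counterparts divided by $g$, and $\kappa$ is unchanged. We may therefore assume $g=1$ in all remaining proofs.

### 3.2 Perturbation of the Frozen MEM

In this section, let $g=1$ and $\mathbf b\ne0$. Fix $\delta\in(0,1)$, and let $\mathcal Q$ be the class of distributions on $[0,\infty)$ with
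$$E[\eta]\le1,\qquad P(\eta=0)\ge\delta,\qquad P(\delta\le\eta\le1/\delta)\ge\delta.$$
We construct a substitute for $\log|x|$ whose increments under the frozen MEM have constant $\mathcal E_s$-mean. Its representation by an eigenmeasure of the transposed matrices is known (see Buraczewski et al., 2014), and the use of weighted norms follows Hennion and Hervé (2004). What we need in addition is Lipschitz dependence on the innovation distribution in the weak metric $\rho$.

**Proposition 3.2.1.** *There are $\theta\in(0,1/10]$ and $s_0\in(0,\theta/2]$ with the following property. For each $|s|\le s_0$ and $\eta\in\mathcal Q$, there is a positive random vector $W$ with $|W|=1$ and $E[(\min_iW_i)^{-2\theta}]\le C$ such that*
$$h_{s,\eta}(x)=\mathcal E_s[\log W'x],\qquad x\ge0,\ x\ne0,$$
*satisfies, with constants not depending on $s$, $\eta$, or $x$:*

*(a) $\big|h_{s,\eta}(x)-\log|x|\big|\le C$ and $\mathcal E_s[h_{s,\eta}(A(\eta)x)]=h_{s,\eta}(x)+\Lambda(s,\eta)$;*

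*(b) $|h_{s,\eta}(x)-h_{\tilde s,\tilde\eta}(x)|+|\Lambda(s,\eta)-\Lambda(\tilde s,\tilde\eta)|\le C\big(|s-\tilde s|+\rho(\eta,\tilde\eta)\big)$;*

*(c) $\Lambda(\tilde s,\eta)-\Lambda(s,\eta)\ge c\,(\tilde s-s)$ for $-s_0\le s\le\tilde s\le s_0$.*

**Proof:** *Step 1: the transfer operator.* For $u>0$, the matrix $A(u)$ is irreducible, and it is aperiodic because $g=1$. Choose $\ell$ such that $A(1)^\ell$ is positive, and let $G=\Pi_\ell'$. For $w$ in the open unit simplex, put
$$L(w)=\log|Gw|,\qquad F(w)=\frac{Gw}{|Gw|},\qquad V(w)=(\min_iw_i)^{-\theta},\qquad \mathcal Tf=E\big[e^{sL}f(F)\big].$$
Each row sum of $A(u)'$ is at least $\sum_jb_j>0$. So for a suitable constant $C$, the variable $D=C+\sum_{j\le\ell}\log(1+\eta^{(j)})$ satisfies $|Gw|\le e^D$ and $\min_i(Gw)_i\ge e^{-D}\min_iw_i$. Also, $E[e^D]$ is bounded on $\mathcal Q$. For $|s|\le\theta$ and $j=1,2$, it follows that
$$|L|\le D+\theta^{-1}\log V,\qquad e^{sL}V(F)^j=|Gw|^{s+j\theta}\big(\min_i(Gw)_i\big)^{-j\theta}\le e^{5\theta D}V^j.\tag{3.4}$$

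Derivatives with respect to $w$ are taken in the coordinates $t=\log w$ modulo constant vectors, with norm $\|t\|=\max_it_i-\min_it_i$. This norm induces Hilbert's projective metric, and $V\asymp e^{\theta\|t\|}$. The first two derivatives of a function $\log\sum_ic_ie^{t_i}$ with $c_i\ge0$ are a weighted mean and a weighted covariance. Hence, the first two derivatives of $F$ and $L$ are bounded by an absolute constant, and $\|\nabla F\|\le1$.

With probability at least $\delta^\ell$, all of $\eta^{(1)},\dots,\eta^{(\ell)}$ lie in $[\delta,1/\delta]$. On this event, the entries of $G$ lie in a fixed interval $[c,C]$. Then $L$ and $V(F)$ are bounded, and the contraction theorem of Birkhoff (1957) gives $\|\nabla F\|\le\tau=(C-c)/(C+c)<1$. Put $\tau_G=\tau$ on this event and $\tau_G=1$ otherwise. Since $E[e^{5\theta D}]\le(E[e^D])^{5\theta}$, we can fix $\theta\le1/10$ so small that
$$\tau_1:=\sup_{\eta\in\mathcal Q}E[\tau_Ge^{5\theta D}]<1.$$
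For $|s|\le\theta/2$, (3.4) now yields
$$\mathcal T(V^2)\le\tau_1V^2+C,\qquad|\mathcal T1-1|\le C|s|V.\tag{3.5}$$

*Step 2: an eigenmeasure.* The probability measures $\mu$ with $\mu(V^2)\le K$ form a convex and weakly compact set. By (3.5), if $K$ is large and then $s_0$ is small, the map $\mu\mapsto\mu\mathcal T/\mu(\mathcal T1)$ leaves this set invariant. It is weakly continuous there, because $\mathcal Tf$ is continuous and $O(V)$ for bounded continuous $f$. The Schauder–Tychonoff theorem gives $\mu\mathcal T=\lambda\mu$ with $|\lambda-1|\le C|s|$.

We have $\mathcal T=\mathcal T_1^\ell$, where $\mathcal T_1$ is defined with the single matrix $A(\eta)'$ and satisfies $\mathcal T_1(V^2)\le CV^2$. Replace $\mu$ by the normalization of $\sum_{j=0}^{\ell-1}\lambda^{-j/\ell}\mu\mathcal T_1^j$. Then $\mu\mathcal T_1=\lambda^{1/\ell}\mu$ and $\mu(V^2)\le C$. Let $W$ have distribution $\mu$, and write $h=h_{s,\eta}$.

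The first part of (a) follows from $|x|\min_iW_i\le W'x\le|x|$. Apply the eigenmeasure equation to $w\mapsto(w'x)^s$, or to $w\mapsto\log w'x$ if $s=0$. This shows that $\mathcal E_s[h(A(\eta)x)]-h(x)$ does not depend on $x$. By iteration and (3.2)–(3.3), its value is $\Lambda(s,\eta)$. The same calculation for $\ell$ steps gives
$$\phi_s\big(\ell\Lambda(s,\eta)\big)=\mu\big(E\phi_s(L)\big).\tag{3.6}$$

*Step 3: Lipschitz dependence.* For $\alpha\in(0,1]$, define the seminorm
$$\|f\|_*=\sup_w V^{-1}\max\big\{\|\nabla f\|,\ \alpha\|\nabla^2f\|\big\}.$$
Let $\mathcal B$ consist of the $C^2$-functions with $\|f\|_*\le1$ that vanish at the centre of the simplex. They satisfy $|f|\le CV$. For $f\in\mathcal B$, the chain rule gives
$$\|\nabla(f\circ F)\|\le\tau_GV(F),\qquad\alpha\|\nabla^2(f\circ F)\|\le(\tau_G+C\alpha)V(F).$$
The first two derivatives of $e^{sL}$ are at most $C|s|e^{sL}$. By (3.4), we get $\|\mathcal Tf\|_*\le\tau_1+C\alpha+C|s|$. Fix $\alpha$ such that $\tau_2=\tau_1+C\alpha<1$. Then
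$$\|\mathcal Tf\|_*\le\tau_2+C|s|\quad(f\in\mathcal B),\qquad\|\mathcal T1\|_*\le C|s|.\tag{3.7}$$

Mark the objects belonging to $(\tilde s,\tilde\eta)$ by a tilde, and put $\chi=|s-\tilde s|+\rho(\eta,\tilde\eta)$. We claim that
$$|(\mathcal T-\tilde{\mathcal T})f|\le C\chi V^2\qquad\text{for }f\in\mathcal B\cup\{1\}.\tag{3.8}$$
For the change in $s$, differentiate in $s$ and use (3.4). For the change in $\eta$, replace the $\ell$ variables one at a time. As a function of one of them, say $u$, each entry of $Gw$ has the form $c_1+c_2u$ with $c_1>0$ and $c_2\ge0$, and so does $|Gw|$. Applying $u\partial_u$ or $u^2\partial_u^2$ to $\log(c_1+c_2u)$ gives a value in $[-1,1]$. Hence, $e^{sL}f(F)$ and its images under these two operators are bounded in absolute value by
$$Ce^{sL}V(F)\le CV\prod_{j\le\ell}(1+\eta^{(j)})^{1/2}.$$
The definition of $\rho$ now proves (3.8).

Let $\mathsf d=\sup_{f\in\mathcal B}|\mu(f)-\tilde\mu(f)|$, which is finite. The two eigenmeasure equations give
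$$\lambda(\mu-\tilde\mu)(f)=(\mu-\tilde\mu)(\mathcal Tf)+\tilde\mu\big((\mathcal T-\tilde{\mathcal T})f\big)-(\lambda-\tilde\lambda)\,\tilde\mu(f).$$
Taking $f=1$ and using (3.7)–(3.8), we get $|\lambda-\tilde\lambda|\le Cs_0\mathsf d+C\chi$. Taking $f\in\mathcal B$ then gives $(1-Cs_0)\,\mathsf d\le(\tau_2+Cs_0)\,\mathsf d+C\chi$. The constants do not depend on $s_0$, so $\mathsf d\le C\chi$ after decreasing $s_0$.

For $|x|=1$, consider the functions $w\mapsto\phi_s(\log w'x)$ and $w\mapsto E\phi_s(L(w))$. Both have seminorm at most $C$. By the argument for (3.8), they change by at most $C\chi V^2$ when $(s,\eta)$ is replaced by $(\tilde s,\tilde\eta)$. Their $\mu$-integrals are $\phi_s(h(x))$ and, by (3.6), $\phi_s(\ell\Lambda(s,\eta))$. These therefore change by at most $C\chi$. As $h(x)$ and $\Lambda$ are bounded, (b) follows for $|x|=1$. It extends to all $x$ because $h(ux)=h(x)+\log u$.

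*Step 4: growth in $s$.* By the Perron–Frobenius theorem, $A(\delta)$ has a positive left eigenvector and a strictly larger spectral radius than $A(0)$. So by (a), there is an $n$, independent of $s$, $\eta$, and $x$, with $h(A(\delta)^nx)\ge h(A(0)^nx)+2$.

Put $\zeta=h(\Pi_nx)-h(x)-n\Lambda(s,\eta)$, so that $E\phi_s(\zeta)=0$. Consider the event that all $n$ innovations vanish and the event that all are at least $\delta$. Since $h$ is monotone, $|\zeta|\ge1$ holds throughout one of them. Thus, $P(|\zeta|\ge1)\ge\delta^n$.

The derivative $\partial_s\phi_s(t)=\int_0^tue^{su}du$ is non-negative, and it is at least $c$ for $|t|\ge1$. Consequently, $E\phi_{\tilde s}(\zeta)\ge c(\tilde s-s)$, and hence $\mathcal E_{\tilde s}[\zeta]\ge c(\tilde s-s)$, uniformly in $x$. Iterating over blocks of length $n$ proves (c). #

If $\eta\in\mathcal Q$ and $|\gamma(\eta)|$ is sufficiently small, then (b) and (c) show that $\kappa(\eta)$ is the unique zero of $\Lambda(\cdot,\eta)$ in $(-s_0,s_0)$. For such distributions, $\kappa(\eta)$ has the sign of $-\gamma(\eta)$, and
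$$|\kappa(\eta)|\asymp|\gamma(\eta)|,\qquad|\kappa(\eta)-\kappa(\tilde\eta)|\le C\rho(\eta,\tilde\eta).\tag{3.9}$$

### 3.3 The Stationarity Criterion

Let the operator be regular, let $\epsilon$ be non-degenerate, and write $\gamma_\infty=\gamma(\eta_\infty)$. In view of Proposition 3.1.2, it remains to study $\gamma_\infty\ge0$.

In this case, $\mathbf b\ne0$, since otherwise $A(0)^d=0$ and $\gamma_\infty=-\infty$. Also, $\eta_\infty\not\equiv0$, since $A(0)$ has spectral radius below one. So for a suitable $\delta$, the class $\mathcal Q$ contains $\eta_\infty$ and all $\eta_m$ with large $m$. By Proposition 3.2.1, $\gamma(\eta_m)\to\gamma_\infty$. If $\gamma_\infty=0$, then $\kappa(\eta_m)\to0$ by (3.9).

On the logarithmic scale, the case $\gamma_\infty=0$ is a problem of asymptotically vanishing drift in the sense of Lamperti (1963). Perturbing a scale function by an integrable term is a device known from that theory; see Denisov et al. (2016) for real-valued chains. Lo and Wade (2015) allow for a finite modulating component. Here, the modulating component is the direction of $Z_t$, and Proposition 3.2.1 is used to remove its influence.

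**Proposition 3.3.1.** *Let $\gamma_\infty\ge0$ and $g=1$. There are $n_0\in\mathbb N$, $y_1>0$, a function $Y(z)=\log|z|+O(1)$, and positive continuous functions $g_\pm$ with $g_\pm(y+u)\le e^{|u|/5}g_\pm(y)$, such that the following holds. For the chain started at $z$, write $Y=Y(z)$, $\tilde Y=Y(Z_{n_0})$, and $S_\pm(y)=\int_{y_1}^yg_\pm(u)\,du$.*

*(a) $E[e^{|\tilde Y-Y|}]\le C$ for all $z$, and $P(\tilde Y\le Y-2)\ge c$ if $Y\ge y_1$.*

*(b) If $Y\ge y_1$, then $ES_+(\tilde Y)\ge S_+(Y)$. If also $\gamma_\infty=0$, then $ES_-(\tilde Y)\le S_-(Y)$.*

*(c) For $n\ge1$, we have $g_\pm(n)\asymp1/\pi_n$ if $\gamma_\infty=0$, and $g_+(n)\asymp1$ if $\gamma_\infty>0$.*

**Proof:** *Step 1: definitions.* For a large integer $k_0$, let $k(y)=\max\{k_0,\lceil y\rceil\}$ and $\eta[y]=\eta_{e^{k(y)}}$. Put $s(y)=\kappa(\eta[y])$ if $\gamma_\infty=0$, and $s(y)=0$ if $\gamma_\infty>0$. Then $|s(y)|\le s_0$ and
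$$\Lambda(s(y),\eta[y])\ge0,\quad\text{with equality if }\gamma_\infty=0.\tag{3.10}$$
Let $h_y=h_{s(y),\eta[y]}$ and $Y(z)=h_{\log|z|}(z)$. Errors will be measured by
$$\omega(y)=e^{-\theta|y|}+\sum_{k\ge0}\rho_ke^{-\theta|y-k|}.$$
By (2.1), $\omega$ is integrable and tends to zero at infinity. It satisfies $\omega(y+u)\le e^{\theta|u|}\omega(y)$. For $y\ge0$ and all real $u$, we have
$$\rho(\eta_{e^u},\eta[y])+|s(u)-s(y)|+\sup_x|h_u(x)-h_y(x)|\le Ce^{\theta|u-y|}\omega(y).\tag{3.11}$$
Indeed, for $u\ge0$, sum the $\rho_k$ between the two levels and use Proposition 3.2.1(b) and (3.9). For $u<0$, the left-hand side is bounded, while $e^{\theta|u-y|}\omega(y)\ge1$.

Because $\mathbf b\ne0$ and $|Z_t|\ge a_0$, we have $c|Z_t|\le|Z_{t+1}|\le C(1+X_t/M_t)|Z_t|$. So for any fixed $n_0$, the function $R(x)=\max\{|x|/|z|,|z|/|x|\}$ satisfies $ER(Z_j)\le C$ for $j\le n_0$. This gives the first part of (a). If the first $n_0$ counts vanish, then $Z_{n_0}=A(0)^{n_0}z+O(1)$. Choosing $n_0$ and then $y_1$ large gives the second part.

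*Step 2: an approximate martingale.* Fix $z$ with $y=\log|z|\ge0$. Write $s=s(y)$, let $W$ be the vector that belongs to $h_y$, and put
$$\Psi(x)=\phi_s(h_y(x)-Y)=E\phi_s(\log W'x-Y).$$
By Proposition 3.2.1(a) and (3.10),
$$E\Psi(A(\eta[y])x)\ge\Psi(x),\quad\text{with equality if }\gamma_\infty=0.\tag{3.12}$$

For non-negative vectors $x\ne0$ and $\bar x$, consider
$$f(u)=\Psi(x+u\bar x)-\Psi(x)=e^{-sY}E\big[(W'x)^s\,\varphi(uW'\bar x/W'x)\big],$$
where $\varphi(t)=\phi_s(\log(1+t))$. Since $\varphi'(t)=(1+t)^{s-1}\le t^{\theta-1}$, each of $\varphi$, $t\varphi'$, and $t^2|\varphi''|$ is at most $Ct^\theta$. The moment bound on $W$ therefore gives
$$|f(u)|,\quad u|f'(u)|,\quad u^2|f''(u)|\ \le\ C|z|^{-s}|x|^{s-\theta}\,(u|\bar x|)^\theta.\tag{3.13}$$

From a state $x$, the chain moves to $a_0e_1+A(0)x+\eta_{x_1}x_1\mathbf a$, where $|A(0)x|\ge c|x|$. By (3.13), omitting $a_0e_1$ changes the expectation of $\Psi$ by at most
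$$C|z|^{-s}|x|^{s-\theta}\le CR(x)^{2\theta}\omega(y).$$
Next, replace $\eta_{x_1}$ by $\eta[y]$. By (3.13), this changes the expectation by at most
$$C|z|^{-s}|x|^{s-\theta}x_1^\theta\,\rho(\eta_{x_1},\eta[y])\le CR(x)^{2\theta}\omega(y),$$
because (3.11) gives $\rho(\eta_{x_1},\eta[y])\le C\omega(y)\,(R(x)|x|/x_1)^\theta$.

Using (3.12) and summing over $n_0$ steps, we get $E\Psi(Z_{n_0})\ge-C\omega(y)$, and $|E\Psi(Z_{n_0})|\le C\omega(y)$ if $\gamma_\infty=0$. Put $\Delta=\tilde Y-Y$. By (3.11), $|\phi_s(\Delta)-\Psi(Z_{n_0})|\le CR(Z_{n_0})^{2\theta}\omega(y)$. Since $\omega(y)\asymp\omega(Y)$, we conclude that
$$E\phi_s(\Delta)\ge-C\omega(Y),\qquad\text{and}\quad|E\phi_s(\Delta)|\le C\omega(Y)\ \text{ if }\gamma_\infty=0.\tag{3.14}$$

*Step 3: scale functions.* For a constant $H$ to be chosen, let $v=\min\{\theta,H\omega\}$ and
$$g_\pm(t)=\exp\int_0^t\big(s(u)\pm v(u)\big)\,du.$$
The growth bound holds because $|s(u)\pm v(u)|\le1/5$, and (c) holds because $v$ is integrable. We have $S_\pm(\tilde Y)-S_\pm(Y)=g_\pm(Y)I_\pm$, where
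$$I_\pm=\int_0^\Delta\exp\Big(\int_0^t\big(s(Y+u)\pm v(Y+u)\big)\,du\Big)dt.$$
Let $I_0$ be the same expression without $v$. By (3.11), $|I_0-\phi_s(\Delta)|\le C\omega(Y)\Delta^2e^{2\theta|\Delta|}$. So by (a), the bounds (3.14) also hold for $E[I_0]$.

For either sign of $\Delta$, we have $\pm(I_\pm-I_0)\ge0$. If $\Delta\le-2$, the range $t\in[-2,-1]$ alone contributes at least $c\,v(Y)$, because $v(Y+u)\ge e^{-\theta|u|}v(Y)$. For large $Y$, part (a) thus gives
$$E[I_+]\ge c\,v(Y)-C\omega(Y),\qquad\text{and}\quad E[I_-]\le-c\,v(Y)+C\omega(Y)\ \text{ if }\gamma_\infty=0.$$
These constants do not depend on $H$. Choose $H\ge C/c$, and increase $y_1$ so that $v=H\omega$ on $[y_1,\infty)$. This proves (b). #

We can now prove the main result. Recall that $\sum_jb_j<1$ is necessary for stationarity and is assumed throughout.

**Theorem 3.3.2.** *Consider the INGARCH$(p,q)$-CMEM (1.2) with non-degenerate $\epsilon$ and a monotone, regular operator. Let $\pi_n$ be as in (1.4).*

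*(i) A stationary solution exists if and only if $\sum_n\pi_n<\infty$. It is then unique in distribution and ergodic, and $(X_t)$ is $\beta$-mixing.*

*(ii) The series converges if $\gamma(\eta_\infty)<0$ and diverges if $\gamma(\eta_\infty)>0$.*

*(iii) If $\gamma(\eta_\infty)=0$ and the series converges, then*
$$P(X_t>x)\ \asymp\ P(M_t>x)\ \asymp\sum_{n\ge\log x}\pi_n\qquad(x\to\infty).$$
*The last expression is slowly varying, so $X_t$ has no finite moment of positive order.*

**Proof:** Uniqueness, ergodicity, and mixing follow from Proposition 3.1.1, and the case $\gamma_\infty<0$ is Proposition 3.1.2(b). If $\gamma_\infty>0$, then $\gamma(\eta_m)>0$ and hence $\kappa(\eta_m)\le0$ for large $m$. This proves (ii).

From now on, let $\gamma_\infty\ge0$ and, by Remark 3.1.3, $g=1$. Write $Y_t=Y(Z_{tn_0})$, and note that $Y(\cdot)$ is bounded from below. In what follows, $n>y_1$ is an integer, and the constants do not depend on $n$.

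*Sufficiency.* Suppose that the series converges, so that $\gamma_\infty=0$. Consider $f_n(y)=\min\{S_-(y),S_-(n)\}$ and its drift $Ef_n(\tilde Y)-f_n(Y)$. By Proposition 3.3.1, the drift is at most $C$ for $Y<y_1$, and by Jensen's inequality, it is non-positive for $Y\ge y_1$. For $n\le Y<n+1$, the value of $f_n$ cannot increase, and it decreases by at least $c\,g_-(n)$ on $\{\tilde Y\le Y-2\}$. Hence,
$$Ef_n(\tilde Y)-f_n(Y)\le C-\frac{c}{\pi_n}\,\mathbb 1(n\le Y<n+1).\tag{3.15}$$
Start the chain at $a_0e_1$ and sum over $T$ steps. Since $f_n(Y_T)\ge-C$ and $f_n(Y_0)\le C$, we obtain
$$\frac1T\sum_{t=0}^{T-1}P(n\le Y_t<n+1)\le C\pi_n\qquad\text{for all }T\ge1.$$
Sum this over $n\ge N$. As $|Z_t^0|$ is stochastically non-decreasing, letting $T\to\infty$ gives
$$\sup_tP\big(\log|Z_t^0|>N+C\big)\le C\sum_{n\ge N}\pi_n.$$
So $(Z_t^0)$ is tight, and a stationary solution exists.

*Necessity.* Now let the chain be stationary, and put $c_0=E[S_+(Y_1)^+;\ Y_0\le y_1]$. We first show that $c_0>0$.

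Otherwise, $P(Y_0\le y_1<Y_1)=0$, and stationarity gives $P(Y_1\le y_1<Y_0)=0$. But by Proposition 3.3.1(a), the set $\{Y\le y_1\}$ can be reached from every state. Hence, $Y_0\le y_1$ a.s., and $M_t$ is bounded. Taking expectations in (1.2) then yields (1.3), which contradicts $\gamma_\infty\ge0$.

Consider the bounded function
$$\bar f_n(y)=S_+(y)^+-\big(S_+(y)-S_+(n)\big)^+.$$
Let $O_n=|S_+(\tilde Y)-S_+(n)|$ if exactly one of $Y,\tilde Y$ is below $n$, and let $O_n=0$ otherwise. On such a crossing, both $|Y-n|$ and $|\tilde Y-n|$ are at most $|\Delta|$, where $\Delta=\tilde Y-Y$. Thus, for every starting state,
$$E[O_n]\le g_+(n)\,E\big[|\Delta|e^{|\Delta|/5};\ |\Delta|\ge|Y-n|\big]\le Cg_+(n)\,e^{-|Y-n|/2}.$$

For $Y\ge n$, the drift of $\bar f_n$ is at least $-E[O_n]$. For $Y<n$, it equals $E[S_+(\tilde Y)^+]-S_+(Y)^+-E[O_n]$. The difference of the first two terms is non-negative for $Y>y_1$ by Proposition 3.3.1(b), and it equals $E[S_+(\tilde Y)^+]$ for $Y\le y_1$. Under the stationary distribution, the mean drift is zero. Therefore,
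$$\frac{c_0}{g_+(n)}\le C\,E\big[e^{-|Y_0-n|/2}\big].\tag{3.16}$$
Summation over $n$ gives $\sum_n1/g_+(n)<\infty$. By Proposition 3.3.1(c), this is impossible if $\gamma_\infty>0$, and it is (1.4) if $\gamma_\infty=0$. This completes the proof of (i).

*Tails.* In the situation of (iii), put $J_N=\sum_{n\ge N}\pi_n$. Since $\kappa(\eta_m)\to0$, we have $\pi_{n+1}/\pi_n\to1$. Hence, $\pi_N=o(J_N)$ and $J_{N+1}/J_N\to1$, which gives the slow variation.

Under stationarity, (3.15) gives $P(n\le Y_0<n+1)\le C\pi_n$, so that $P(Y_0\ge N)\le CJ_N$. Summing (3.16) over $n\ge N$ and using the same local bound, we get
$$J_N\le CP(Y_0\ge N)+Ce^{-N/2}+C\sum_{y_1<n<N}\pi_ne^{(n-N)/2}\le CP(Y_0\ge N)+C\pi_N.$$
Thus, $P(Y_0\ge N)\asymp J_N$. By (3.1) and the slow variation, the claim for $M_t$ follows.

For $X_t$, the upper bound follows from $a_iX_t\le M_{t+i}$ for a lag with $a_i>0$. The lower bound follows from $P(\eta_m\ge\delta)\ge\delta$ for large $m$. #

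## 4 The Criterion for Specific Operators

Throughout this section, $\epsilon$ is non-degenerate.

### 4.1 Binomial, Poisson, ZIP, and NB Operators

For the operators in common use, $\eta_m$ converges so quickly that no stationary solution exists at exponent zero.

**Proposition 4.1.1.** *For the binomial multiplicative operator, the Poisson counting series, and the ZIP operator, a stationary solution exists if and only if $\gamma(\epsilon)<0$. For the NB counting series, it exists if and only if $\gamma(\Gamma_\epsilon)<0$.*

**Proof:** By Proposition 2.2, $\eta_\infty$ equals $\epsilon$ or $\Gamma_\epsilon$, respectively, and $\sum_k\rho(\eta_{e^k},\eta_\infty)<\infty$. If $\gamma_\infty=0$, then (3.9) gives $\sum_k|\kappa(\eta_{e^k})|<\infty$, so (1.4) fails. Theorem 3.3.2 now gives the claim. #

Together with Proposition 3.1.2(a), this shows that $\gamma(\epsilon)<0$ is exactly the condition under which *every* monotone operator admits a stationary solution. For $p=q=1$, it reads $E\log(b_1+a_1\epsilon)<0$.

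### 4.2 CMEMs Using a Compounding Operator

The next result settles the CP class considered by Weiß and Zhu (2022), without requiring a finite jump variance.

**Theorem 4.2.1.** *For a CP counting series with $E[\xi]<\infty$, a stationary solution exists if and only if either $\gamma(\epsilon)<0$, or*
$$\gamma(\epsilon)=0\quad\text{and}\quad\sum_{n\ge1}\exp\Big(-\sum_{k=1}^n\kappa(r_k\epsilon)\Big)<\infty.$$
*For $\gamma(\epsilon)=0$, the series diverges if $E[\xi\log\xi]<\infty$, and it converges if $k(1-r_k)\to\infty$.*

**Proof:** Since $\eta_\infty=\epsilon$, only $\gamma(\epsilon)=0$ needs attention. Proposition 2.2(c) and (3.9) give $\sum_k|\kappa(\eta_{e^k})-\kappa(r_k\epsilon)|<\infty$. So the stated series converges exactly if (1.4) holds.

If $\Pi_n$ is formed from $r\epsilon$, then $|\Pi_n|$ is a polynomial in $r$ with non-negative coefficients. Hence, $\gamma(r\epsilon)$ is convex in $\log r$. It is negative if $r\sum_ia_i+\sum_jb_j<1$, and it vanishes at $r=1$. Consequently, $\gamma(r\epsilon)\le-c(1-r)$ for $r<1$ close to one. With (2.3) and (3.9), this gives $\kappa(r\epsilon)\asymp1-r$.

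If $E[\xi\log\xi]<\infty$, then $\sum_k(1-r_k)<\infty$, and the terms of the series do not tend to zero. If $k(1-r_k)\to\infty$, they are $O(n^{-2})$. #

So in every model order, both outcomes occur at each parameter value with $\gamma(\epsilon)=0$. For $p=q=1$, the transition can be located explicitly. If $\gamma_\infty=0$ and $\rho(\eta,\eta_\infty)\to0$ within $\mathcal Q$, a Taylor expansion of $E\phi_\kappa(\log(b_1+a_1\eta))=0$ gives
$$\kappa(\eta)=-\frac{(2+o(1))\,\gamma(\eta)}{E[\log^2(b_1+a_1\eta_\infty)]}.\tag{4.1}$$

**Example 4.2.2.** Let $p=q=1$, and let $\epsilon$ take the values 0 and 2 with equal probability. Then $\gamma(\epsilon)<0$ means $b_1(b_1+2a_1)<1$. For $b_1=1/2$, this allows $a_1<3/4$, whereas (1.3) requires $a_1<1/2$. Now take the boundary point $(a_1,b_1)=(3/4,1/2)$, and let $\vartheta>0$.

(i) Consider a CP counting series with $1-r_k\sim\vartheta/k$. Here, $\gamma(r\epsilon)=\frac12\log\frac{1+3r}4$. By (4.1),
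$$\kappa(r_k\epsilon)\sim\frac{\vartheta}{\vartheta^*k},\qquad\vartheta^*=\tfrac43\log^22\approx0.641.$$

(ii) Heavy conditional tails are not needed for this effect. Let $m\odot l$ be a sum of $l$ independent variables, each an equal mixture of $\mathrm{Poi}(m(1+\beta_m))$ and $\mathrm{Poi}(m(1-\beta_m))$, where $\beta_m^2=\vartheta/\log(m+m_1)$. For a large constant $m_1$, we have $\beta_m\le1/2$, and both Poisson means increase with $m$. This is a monotone compounding operator with finite moments of all orders.

Let $\tilde\eta_m$ take the values $0$, $2$, $2-2\beta_m$, $2+2\beta_m$ with probabilities $\frac12,\frac14,\frac18,\frac18$. By (2.2), $\rho(\eta_m,\tilde\eta_m)\le C/m$. For a test function $f$, the derivative of $f(2+2\beta)+f(2-2\beta)$ is $O(\beta)$, so $\rho(\tilde\eta_m,\tilde\eta_{\tilde m})\le C|\beta_m^2-\beta_{\tilde m}^2|$. Thus, the operator is regular with $\eta_\infty=\epsilon$. Since $\gamma(\tilde\eta_m)=\frac18\log(1-\frac9{16}\beta_m^2)$, (3.9) and (4.1) give
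$$\kappa(\eta_{e^k})\sim\frac{\vartheta}{\vartheta^*k},\qquad\vartheta^*=\tfrac{64}9\log^22\approx3.417.$$

In both cases, $\pi_n=n^{-\vartheta/\vartheta^*+o(1)}$. So there is no stationary solution for $\vartheta<\vartheta^*$. For $\vartheta>\vartheta^*$, there is a unique one, and $P(X_t>x)=(\log x)^{1-\vartheta/\vartheta^*+o(1)}$. The real-valued MEM (1.1) with the same coefficients and innovations has no stationary solution.

## 5 Conclusions and Future Research

We obtained a necessary and sufficient condition for the stationarity of INGARCH-CMEMs of arbitrary order with non-degenerate innovations and a monotone, regular operator. A non-zero limiting Lyapunov exponent decides the question by its sign. At exponent zero, the decision depends on how the operator approaches its limit. It is made by the series (1.4), whose remainders also give the order of the stationary tail.

Three questions are left open. First, for $\epsilon\equiv1$, where the CMEM is an ordinary INGARCH model, only the sufficient conditions of Proposition 3.1.2 have been proved here. Second, the criterion does not cover operators that violate (2.1), such as those oscillating periodically in $\log m$. Finally, we have not determined a mixing rate at exponent zero. Such a rate would be a first step towards the asymptotic theory of parameter estimators in this regime.
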